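\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}^{\dagger}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\one}{\vec{1}}
\newcommand{\eps}{\epsilon}

\title{How Many Test Outcomes Does Permutation-Invariant\\ Robust Quasiconcave Optimization Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much data is needed for the worst-case objective in robust quasiconcave optimization to be uniformly close to the true objective. An outcome consists of $M$ exchangeable groups of $K$ attributes, and the unknown objective is monotone, quasiconcave, Lipschitz continuous, and invariant under permutations of the groups. Let $J$ be the least number of test outcomes whose values always bring the worst-case objective within $\eps$ of the truth. We find the order of $\log J$ for all $M\geq2$ and all small $\eps$, with constants that depend only on $K$. There are three regimes. For large $M$ we obtain $J=(\log M)^{\Theta(\eps^{-(K+1)/2})}$, so at fixed accuracy the data requirement is polylogarithmic in the dimension. It is exponential without permutation invariance, and at least linear without quasiconcavity. The upper bound is attained by one set of test outcomes that serves every objective and every decision problem. The lower bound holds for a single law-invariant convex risk measure, even if the test outcomes are selected with full knowledge of it.
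\end{abstract}

\textbf{Keywords:} robust optimization, quasiconcave envelope, permutation invariance, preference elicitation, optimal recovery

\section{Introduction}

A robust decision is only as good as the information behind its ambiguity set. When that information is a finite sample of objective values, each value has to be measured or elicited, and each one enlarges the optimization problem. In this paper, we ask how large the sample must be before the robust model loses almost nothing against perfect information.

We work in the model of \citet{wu2025}. A decision $z\in\mathcal Z$ produces an outcome $G(z)\in\X\subset\R^N$, which is scored by an unknown monotone, quasiconcave, Lipschitz function $f$. A data sample $\D$ gives lower bounds for $f$ at $J$ test outcomes. The worst-case objective $\psi_{\D}$ is the smallest function with these properties that majorizes the data, and the robust optimization (RO) problem is
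\begin{equation}\label{eq:RO}
\max_{z\in\mathcal Z}\psi_{\D}(G(z)).
\end{equation}
In their Appendix~B, \citet{wu2025} divide the $N=MK$ coordinates into $M$ groups of size $K$ and require invariance under permutations of the groups. The groups may be equally likely scenarios, in which case this is law invariance, or anonymous individuals. They propose a binary search for Problem~\eqref{eq:RO} that solves $O(\log J)$ convex programs, whose sizes grow with $J$. The sample is an input to their method, and its effect on accuracy is examined numerically for $N=2$ without invariance.

In scenario models, $K$ is usually small while $M$ is large. Our question is how many test outcomes are then needed to guarantee $\psi_{\D}\geq f-\eps$ on all of $\X$. Call this number $J_K(M,\eps)$, where $\X=[0,1]^{MK}$ and the Lipschitz constant is one. With
\begin{equation}\label{eq:n}
n\triangleq\log\big(eM\eps^{K/2}\big),
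\end{equation}
we prove that $\log J_K(M,\eps)$ is of the order
\begin{equation}\label{eq:H}
\HH(M,\eps)\triangleq
\begin{cases}
M\log\big(e\,\eps^{-K/2}/M\big), & n\leq1,\\[2pt]
\eps^{-K/2}\sqrt n, & 1<n\leq1/\eps,\\[2pt]
\eps^{-(K+1)/2}\log(e\,\eps n), & n>1/\eps.
\end{cases}
\end{equation}
Thus the exponential growth in $M$ stops at about $\eps^{-K/2}$ groups. Beyond that point $\log J$ grows like $\sqrt{\log M}$, and eventually like $\log\log M$.

Worst-case objectives built from elicited information are the subject of preference robust optimization. \citet{armbruster2015} treat expected utility, and \citet{delage2018} treat convex risk measures, including law-invariant ones. \citet{wu2020} treat multi-attribute quasiconcave choice functions, and observe numerically that law invariance improves the solutions obtained from few comparisons. The emphasis of these papers is on computation for given data. \citet{cheng2023} prove convergence rates for questionnaires that elicit a spectral risk measure with a bounded and regular spectrum, which is a much smaller class than ours.

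Our question also belongs to the theory of optimal recovery. For Lipschitz convex functions in a fixed dimension $N$, the best uniform error from $J$ values has order $J^{-1/N}$, see \citet{bonito2026}. \citet{hinrichs2011} prove the curse of dimensionality for monotone functions and for convex functions. Neither work imposes symmetry.

The closest results that we know of concern symmetric norms on $\R^M$. \citet{rudelson2014} shows that such a norm is determined up to a constant factor by its values on $\exp(O(\log^2M))$ fixed vectors. \citet{andoni2017}, using the level vectors of \citet{blasiok2017}, approximate it within a factor $1+\eps$ by a maximum of $M^{O(\eps^{-1}\log(1/\eps))}$ weighted sums of top-$k$ norms. These are upper bounds for scalar groups and relative error, so they neither imply nor follow from ours. We borrow from this line of work the idea of rounding both the values and their multiplicities. In our setting that idea gives $\log J=O(\eps^{-K}\log(\eps^{-1}\log M))$, see Section~\ref{sec:prelim}. For large $M$ this has the wrong power of $\eps$ whenever $K\geq2$, and it misses the middle regime for every $K$.

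Our contributions are as follows.
\begin{itemize}
\item (Modeling) We pose the design problem for the test outcomes and show that its complexity is given by Eq.~\eqref{eq:H}, with no logarithmic gap. Polylogarithmic growth in $M$ requires quasiconcavity and permutation invariance together.
\item (Upper bound) We prove that there is one set of $\exp(O(\HH))$ test outcomes for which every solution of Problem~\eqref{eq:RO} is $\eps$-optimal, whatever $f$, $\mathcal Z$, and $G$ are. Each test outcome is a lottery with $O(\eps^{-(K+1)/2})$ distinct prizes, and this order is optimal for large $M$.
\item (Lower bound) We construct a concave, translation-invariant objective for which every accurate sample has $\exp(\Omega(\HH))$ points. Hence neither adaptive questioning nor a different reconstruction rule improves the order of $\log J$.
\end{itemize}

Section~\ref{sec:prelim} describes the model, and Section~\ref{sec:design} states the main theorem and its consequences. Sections~\ref{sec:upper} and~\ref{sec:lower} develop the upper and lower bounds, and Section~\ref{sec:conclusion} concludes. The Appendix contains the proofs.

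\paragraph{Notation}
We write $[I]\triangleq\{1,\ldots,I\}$ and $t_+\triangleq\max\{t,0\}$. The vector of ones is $\one$, and $B$ is the closed Euclidean unit ball of $\R^K$. A convex body is a compact convex set with nonempty interior. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive constants that depend only on $K$ and may change between occurrences, and $a\asymp b$ means $cb\leq a\leq Cb$.

\section{Preliminaries}\label{sec:prelim}

Fix $K\geq1$ and $M\geq2$, and let $N=MK$ and $\X=[0,1]^N$. We write $x=(x_1,\ldots,x_M)$ with groups $x_i\in\R^K$. An $M\times M$ matrix $Q$ acts on the groups by $(Qx)_i=\sum_jQ_{ij}x_j$. A permutation $\sigma$ of $[M]$ acts by $\sigma(x)_i=x_{\sigma(i)}$, and $\Sigma$ is the set of all permutations.

\begin{definition}
(a) $\F$ is the set of all $f:\X\to\R$ that are non-decreasing, quasiconcave, $1$-Lipschitz with respect to $\|\cdot\|_\infty$, and satisfy $f(\sigma(x))=f(x)$ for all $\sigma\in\Sigma$.

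(b) $\mathcal R$ is the set of all $f:\R^N\to\R$ that are non-decreasing, concave, permutation invariant, and satisfy $f(x+t\one)=f(x)+t$ for all $t\in\R$.
\end{definition}

The functions in $\mathcal R$ are the negatives of law-invariant convex risk measures on $M$ equally likely scenarios. They are $1$-Lipschitz, so their restrictions to $\X$ belong to $\F$. A Lipschitz constant $L$ and a cube of side $D$ are handled by replacing $\eps$ with $\eps/(LD)$.

A data sample is a set $\D=\{(\theta,\hat v(\theta))\}_{\theta\in\Theta}$, where $\Theta\subset\X$ is finite and nonempty. Following \citet{wu2025}, its ambiguity set and worst-case objective are
\[
\mathcal U(\D)\triangleq\{g\in\F: g(\theta)\geq\hat v(\theta),\ \forall\theta\in\Theta\},\qquad
\psi_{\D}(x)\triangleq\inf_{g\in\mathcal U(\D)}g(x).
\]
The infimum is finite and preserves all four defining properties, so $\psi_{\D}\in\mathcal U(\D)$.

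The next definition records the values of an outcome to additive precision $\eps$, and their multiplicities to relative precision $\eps$.

\begin{definition}\label{def:signature}
Fix $\eps\in(0,1]$. A list $((b_1,k_1),\ldots,(b_m,k_m))$ with $b_t\in\R^K$ is a \emph{signature} of $y\in\X$ if $[M]$ can be partitioned into nonempty blocks $I_1,\ldots,I_m$ such that, for each $t$: $y$ is constant on $I_t$, its value there is within $\eps$ of $b_t$ in $\|\cdot\|_\infty$, and $k_t=\lfloor\eps^{-1}\log|I_t|\rfloor$.
\end{definition}

\begin{proposition}\label{prop:signature}
Let $g\in\F$.

(i) $g(Qx)\geq g(x)$ for all $x\in\X$ and all doubly stochastic $Q$.

(ii) If $y,y'\in\X$ have a common signature, then $|g(y)-g(y')|\leq3\eps$.
\end{proposition}

Part (i) is the classical Schur concavity of symmetric quasiconcave functions. Part (ii) gives the rounding bound mentioned in the Introduction: move each group to a grid of mesh $\eps$, and test one outcome for each vector of rounded multiplicities of the $O(\eps^{-K})$ grid points.

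\section{Design Problem}\label{sec:design}

We distinguish a sample that is accurate for one objective from a set of test outcomes that works for all of them.

\begin{definition}
(a) A sample $\D$ is an \emph{$\eps$-certificate} for $f\in\F$ if $f\in\mathcal U(\D)$ and $\psi_{\D}\geq f-\eps$ on $\X$.

(b) A set $\Theta$ is an \emph{$\eps$-design} if $\{(\theta,f(\theta))\}_{\theta\in\Theta}$ is an $\eps$-certificate for $f$, for every $f\in\F$. The least cardinality of an $\eps$-design is $J_K(M,\eps)$.
\end{definition}

If $\D$ is an $\eps$-certificate for $f$ and $z^*$ solves Problem~\eqref{eq:RO}, then
\[
f(G(z^*))\ \geq\ \psi_{\D}(G(z^*))\ \geq\ \sup_{z\in\mathcal Z}f(G(z))-\eps.
\]
Conversely, if the second inequality holds for all decision problems, then $\psi_{\D}\geq f-\eps$, as one sees by taking $\mathcal Z$ to be a singleton. Our main result is the following.

\begin{theorem}\label{thm:main}
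For every $K\geq1$ there are $c,C,\eps_0>0$ such that the following hold for all $M\geq2$ and $0<\eps\leq\eps_0$.

(i) There is an $\eps$-design with at most $\exp(C\,\HH(M,\eps))$ test outcomes. In each of them, the groups take at most $C\eps^{-(K+1)/2}$ distinct values.

(ii) There is $f\in\mathcal R$ such that every $\eps$-certificate for $f$ has at least $\exp(c\,\HH(M,\eps))$ test outcomes.

In particular, $\log J_K(M,\eps)\asymp\HH(M,\eps)$. If $\log M\geq\eps^{-2}$, then
\[
(\log M)^{c\,\eps^{-(K+1)/2}}\leq J_K(M,\eps)\leq(\log M)^{C\eps^{-(K+1)/2}}.
\]
\end{theorem}

The proof of (i) never leaves $\X$, and all functions used for (ii) are defined on $\R^N$. The theorem therefore also holds if the admissible functions are required to have their properties on all of $\R^N$. Exact data are not essential either. If $f(\theta)-\eps'\leq\hat v(\theta)\leq f(\theta)$ on an $\eps$-design, then the sample is an $(\eps+\eps')$-certificate, because $\F$ is closed under adding constants.

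\begin{example}
Let $K=1$ and let $f\in\mathcal R$ satisfy $f(0)=0$, so that $f(\theta)$ is the certainty equivalent of the lottery $\theta$. For $\log M\geq\eps^{-2}$, the certainty equivalents of $(\log M)^{O(1/\eps)}$ fixed lotteries, each with $O(1/\eps)$ prizes, determine every such $f$ within $\eps$ on $\X$. The order of the exponent cannot be lowered, and no bounded number of lotteries suffices as $M\to\infty$.
\end{example}

The lower bound also applies to other methods, and it shows that simpler lotteries will not do.

\begin{proposition}\label{prop:consequences}
Let $\eps\leq\eps_0/7$.

(i) Suppose a deterministic method evaluates $f$ at adaptively chosen points, and returns a function within $\eps/2$ of $f$ on $\X$ for every $f\in\F$. Then it uses at least $\exp(c\,\HH(M,\eps))$ evaluations for some $f$.

(ii) If $\log M\geq\eps^{-2}$, then every $\eps$-design contains an outcome whose groups take at least $c\,\eps^{-(K+1)/2}$ distinct values.
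\end{proposition}

Finally, both structural assumptions are needed for polylogarithmic growth. The first part below is a standard volume argument.

\begin{proposition}\label{prop:both}
(i) If permutation invariance is removed from the definition of $\F$, then every $\eps$-design has at least $(4\pi e\eps)^{-MK/2}$ points.

(ii) If quasiconcavity is removed instead, then every $\eps$-design with $\eps<1/2$ has at least $M-1$ points.
\end{proposition}

\section{Upper Bound}\label{sec:upper}

Rounding assigns a single test outcome to each $x$. This is wasteful, because the upper level sets of $\psi_{\D}$ are convex. By separation, it is enough to reach $x$ in one direction $\xi$ at a time, and the test outcome may depend on $\xi$. By Proposition~\ref{prop:signature}(i), we may also average the groups of $x$ without lowering its value. The next theorem combines these two freedoms.

\begin{theorem}\label{thm:compression}
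Let $\eps\in(0,1]$. There is a set $\mathcal S$ of at most $\exp(C\,\HH(M,\eps))$ lists, each of length at most $C\eps^{-(K+1)/2}$, with the following property. For every $x\in\X$ and every $\xi\in\R^N$ with nonzero groups, there is a doubly stochastic $Q$ such that $Qx$ has a signature in $\mathcal S$ and
\begin{equation}\label{eq:loss}
\langle\xi,\,x-Q^\top Qx\rangle\leq C\eps\|\xi\|_1.
\end{equation}
\end{theorem}

We call the left side of Eq.~\eqref{eq:loss} the \emph{loss}. The matrix $P=Q^\top Q$ is symmetric and stochastic, so
\begin{equation}\label{eq:pairs}
\langle\xi,x-Px\rangle=\frac12\sum_{i\neq j}P_{ij}\langle\xi_i-\xi_j,\,x_i-x_j\rangle.
\end{equation}
We first identify the pairs of groups that can be mixed cheaply, by arranging the groups on a small number of ordered lines. A line is defined by rounding the sum of a point and a normalized slope. This device goes back to the parametrization of monotone maps by \citet{minty1962} and the approximation of convex bodies by \citet{dudley1974}.

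\begin{proposition}\label{prop:lines}
Let $\eta\in(0,1]$ and $\nu\geq1$. There are a set of at most $C\eta^{-(K-1)/2}$ labels, called \emph{lines}, and an integer $\ell\asymp\min\{1/\eta,\sqrt{\nu/\eta}\}$ with the following property. Let $\bar r>0$, and let $(x_i,\xi_i)\in[0,1]^K\times\R^K$ be any pairs with $0<r_i\triangleq\|\xi_i\|_\infty\leq e^\nu\bar r$. Then each $i$ can be given a line and a \emph{position} $\tau_i\in[\ell]$ so that, for $i,j$ on the same line,
\begin{equation}\label{eq:lines}
\langle\xi_i-\xi_j,\,x_i-x_j\rangle\leq C\eta\big(\tilde r_i\,d_{ij}^2+\tilde r_j\,d_{ji}^2\big),
\end{equation}
where $\tilde r_i\triangleq r_i+\bar r$ and $d_{ij}\triangleq1+(\tau_j-\tau_i)_+$.
\end{proposition}

We will partition each line into blocks and average within them. Recording each block mean separately would cost about $\log(1/\eps)$ bits per block, which is too much for a sharp bound. Instead, we let nearby blocks exchange a little mass, in the spirit of error diffusion \citep{floyd1976}. Each mean can then be placed anywhere in a certain convex body. These bodies may be very thin, but each lies in a controlled dilate of the previous one. The next result shows that this is enough.

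\begin{proposition}\label{prop:selection}
One can select a point $\mathsf b(D)\in D$ in every convex body $D\subset\R^K$ so that the following holds. Fix $\eps\in(0,1]$, $T\geq1$, and $\Lambda_1,\ldots,\Lambda_{T-1}\geq1$. Consider all sequences of convex bodies $D_1,\ldots,D_T$ such that $D_1\subset[-1,2]^K$, $D_T$ contains a ball of radius $\eps$, and for each $t<T$,
\[
D_{t+1}-a\subset\Lambda_t(D_t-a)\quad\text{for some }a\in D_t.
\]
They produce at most $\big(C^T\eps^{-1}\prod_t\Lambda_t\big)^{K(K+1)}$ distinct sequences $(\mathsf b(D_1),\ldots,\mathsf b(D_T))$.
\end{proposition}

The factor $1/\eps$ appears here once for the entire sequence. Applied to the exchange of mass between blocks, this gives the following.

\begin{proposition}\label{prop:exchange}
Let $\eps,\kappa\in(0,1]$, and let $\pi_1\leq\cdots\leq\pi_T$ belong to $[\ell]$. There is a set $\mathcal B\subset(\R^K)^T$, depending only on these data, with
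\begin{equation}\label{eq:B}
\log|\mathcal B|\leq C\big(T\log(e/\kappa)+\ell+\log(1/\eps)\big)
\end{equation}
and the following property. Let $I$ be a disjoint union of nonempty finite blocks $I_1,\ldots,I_T$ with $|I_{t+1}|\geq|I_t|/2$, let $t(i)$ denote the block of $i$, and let $x_i\in[0,1]^K$ for $i\in I$. Then there are $b\in\mathcal B$ and a doubly stochastic matrix $Q$ indexed by $I$ such that:

(i) $Qx$ is constant on each $I_t$, with value within $\eps$ of $b_t$;

(ii) $\sum_{j\notin I_{t(i)}}(Q^\top Q)_{ij}\exp|\pi_{t(j)}-\pi_{t(i)}|\leq\kappa$ for all $i\in I$.
\end{proposition}

It remains to choose block sizes that are cheap to record. We let the groups wait in a pool, and remove a block whose size is a power of two at each position. The one-sided form of $d_{ij}$ in Eq.~\eqref{eq:lines} ensures that each group pays only for its own delay. The details are in the proof of Theorem~\ref{thm:compression}.

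\section{Lower Bound}\label{sec:lower}

The lower bound comes from a large family of outcomes, each of which can be separated from all the others by a function in $\mathcal R$.

\begin{definition}
A finite family $\{x^a\}_{a\in\mathcal C}\subset\X$ is \emph{$\eps$-separated} if there are $g_a\in\mathcal R$ such that $g_a(x^b)\geq g_b(x^b)+3\eps$ for all $a\neq b$ in $\mathcal C$.
\end{definition}

\begin{proposition}\label{prop:separated}
If $\{x^a\}_{a\in\mathcal C}$ is $\eps$-separated, then there is $f\in\mathcal R$ for which every $\eps$-certificate has at least $|\mathcal C|$ test outcomes.
\end{proposition}

We construct two such families. Both place the groups at sites that lie on nested paraboloids in $[0,1]^K$. In the first, the outcomes differ in which sites are occupied, and they are separated by tangents to an exponential utility.

\begin{proposition}\label{prop:locations}
Let $M\geq2$, and let $\eps$ be sufficiently small in terms of $K$. There is an $\eps$-separated family with
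\[
\log|\mathcal C|\geq
\begin{cases}
cM\log(e\,\eps^{-K/2}/M),& n\leq1,\\
c\,\eps^{-K/2}\sqrt{\min\{n,1/\eps\}},& n>1.
\end{cases}
\]
\end{proposition}

This bound stops growing at $n=1/\eps$, where the paraboloids are about $\eps$ apart. In the second family the occupied sites are fixed, and the outcomes differ in the orders of magnitude of the multiplicities. They are separated by averages of conditional values-at-risk.

\begin{proposition}\label{prop:multiplicities}
Let $\eps$ be sufficiently small in terms of $K$, and let $R\triangleq100\cdot3^K$. If $\eps n\geq4\log R$, then there is an $\eps$-separated family with $\log|\mathcal C|\geq c\,\eps^{-(K+1)/2}\log(e\,\eps n)$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

We have determined the number of test outcomes needed by the permutation-invariant robust quasiconcave model, up to constant factors in its logarithm. At fixed accuracy, this number is polylogarithmic in the number of scenarios, with an exponent that is set by the number of attributes. The hardest objectives can be taken concave and translation invariant. In this sense, allowing general quasiconcave preferences requires no more data than assuming a convex risk measure.

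Several questions remain. Our constants depend on $K$ and have not been optimized, so the results do not cover $K$ growing with $M$. Our sharp design is obtained by an existence argument, and an efficient construction would be useful. Finally, our lower bound concerns accuracy on all of $\X$. Fewer questions may suffice when they can be tailored to one known decision problem.

\newpage
\appendix
\numberwithin{equation}{section}

\begin{center}\Large Appendix\end{center}

\section{Proofs for Section~\ref{sec:prelim}}

\subsection{Proof of Proposition~\ref{prop:signature}}

(i) By Birkhoff's theorem, $Qx$ is a convex combination of the points $\sigma(x)$, and $g$ takes the value $g(x)$ at each of them.

(ii) Let $I_t$ and $I'_t$ be the blocks of $y$ and $y'$. Then $|I_t|\geq e^{-\eps}|I'_t|\geq(1-\eps)|I'_t|$. After permuting $y'$, we may assume that $|I_t\cap I'_t|=\min\{|I_t|,|I'_t|\}$ for every $t$. Let $Q$ average over the blocks $I'_t$. We have $\|y_i-y'_i\|_\infty\leq2\eps$ on $I_t\cap I'_t$. The rest of $I'_t$ is at most an $\eps$ fraction of it, and there $\|y_i-y'_i\|_\infty\leq1$. Hence $\|Qy-y'\|_\infty\leq3\eps$, and $g(y')\geq g(Qy)-3\eps\geq g(y)-3\eps$. The other inequality is symmetric. \qed

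\section{Proofs for Section~\ref{sec:design}}

The proofs in this section use the results of Sections~\ref{sec:upper} and~\ref{sec:lower}, which are proved independently in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{Proof of Theorem~\ref{thm:main}}

(i) Take $\mathcal S$ from Theorem~\ref{thm:compression}. For each list in $\mathcal S$ that is a signature of some outcome, put one such outcome in $\Theta$. Its groups take at most $C\eps^{-(K+1)/2}$ values.

Let $f,g\in\F$ satisfy $g\geq f$ on $\Theta$, and fix $x\in\X$. The set
$\mathcal A\triangleq\{y\in\X:g(y)\geq f(x)-6\eps\}$
is compact and convex. For $\xi$ with nonzero groups, let $Q$ be given by Theorem~\ref{thm:compression}, and let $\theta\in\Theta$ share a signature with $Qx$. By Proposition~\ref{prop:signature},
\[
g(Q^\top Qx)\geq g(Qx)\geq g(\theta)-3\eps\geq f(\theta)-3\eps\geq f(Qx)-6\eps\geq f(x)-6\eps.
\]
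Thus $Q^\top Qx\in\mathcal A$, and Eq.~\eqref{eq:loss} gives
\[
\langle\xi,x\rangle\leq\max_{y\in\mathcal A}\langle\xi,y\rangle+C\eps\|\xi\|_1.
\]
By continuity this holds for all $\xi\in\R^N$. The right side is the support function of $\mathcal A+[-C\eps,C\eps]^N$, so $x$ belongs to this set. Therefore $g(x)\geq f(x)-C_1\eps$ with $C_1=C+6$, and $\Theta$ is a $C_1\eps$-design.

Now replace $\eps$ by $\eps/C_1$. The function $\HH(M,\cdot)$ is continuous on $(0,1]$, and differentiation in each regime gives $|\partial\log\HH/\partial\log\eps|\leq K+1$. Hence $\HH(M,\eps/C_1)\leq C\,\HH(M,\eps)$.

(ii) Apply Proposition~\ref{prop:separated} to the family in Proposition~\ref{prop:locations} if $\eps n<4\log R$, and to the family in Proposition~\ref{prop:multiplicities} otherwise. In both cases $\log|\mathcal C|\geq c\,\HH(M,\eps)$.

For the last assertion, if $\eps$ is small and $\log M\geq\eps^{-2}$, then $n\asymp\log M$, $n>1/\eps$, and $\log(e\,\eps n)\asymp\log\log M$. \qed

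\subsection{Proof of Proposition~\ref{prop:consequences}}

(i) Run the method on the function $f$ of Theorem~\ref{thm:main}(ii), and let $\D$ be the resulting sample. It is nonempty, since the method must distinguish constants. The function $\psi_{\D}\in\F$ agrees with $f$ at all queried points, so the method returns the same answer for both. Hence $\|f-\psi_{\D}\|_\infty\leq\eps$, and $\D$ is an $\eps$-certificate for $f$.

(ii) Suppose the groups take at most $m$ values in each outcome of an $\eps$-design $\Theta$. Give each outcome a signature of length at most $m$ whose points $b_t$ lie in a fixed grid of mesh $\eps$. Keep one outcome per signature to obtain $\Theta'$ with
\[
\log|\Theta'|\leq m\log\big(C\eps^{-K-1}\log M\big)\leq Cm\log\log M.
\]
If $f,g\in\F$ and $g\geq f$ on $\Theta'$, then $g+6\eps\geq f$ on $\Theta$ by Proposition~\ref{prop:signature}(ii), and so $g\geq f-7\eps$ on $\X$. Thus $\Theta'$ is a $7\eps$-design. Theorem~\ref{thm:main} gives $\log|\Theta'|\geq c\,\eps^{-(K+1)/2}\log\log M$. \qed

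\subsection{Proof of Proposition~\ref{prop:both}}

(i) The function $f(y)=(\langle\one,y\rangle-\|y\|_2^2/2)/N$ is concave, monotone, and $1$-Lipschitz on $\X$. So is its tangent at any $x\in\X$, which equals $f(y)+\|y-x\|_2^2/(2N)$. This tangent still majorizes the data after it is lowered by $\min_{\theta\in\Theta}\|\theta-x\|_2^2/(2N)$. Hence the Euclidean balls of radius $\sqrt{2N\eps}$ around the points of an $\eps$-design cover $\X$. Each has volume at most $(4\pi e\eps)^{N/2}$.

(ii) Let $f_k(y)$ be the $k$-th smallest of the first coordinates of $y_1,\ldots,y_M$. It is monotone, $1$-Lipschitz, and permutation invariant. For $2\leq k\leq M$ there is an outcome at which $f_k=1$ and $f_{k-1}=0$. So $f_{k-1}+1/2$ cannot majorize $f_k$ on an $\eps$-design, and some test outcome has $f_k(\theta)-f_{k-1}(\theta)>1/2$. One outcome can satisfy this for at most one $k$. \qed

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

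\subsection{Proof of Proposition~\ref{prop:lines}}

Let $\delta\triangleq\max\{\eta,\sqrt{\eta/\nu}\}\leq1$, so that $\min\{\delta,\nu\delta^2\}=\eta$.

The first part of the label of $i$ consists of the index and the sign of a coordinate of $\xi_i$ with largest absolute value. Fix this part. Reordering the coordinates, or changing the sign of one coordinate in both $x$ and $\xi$, does not affect the left side of Eq.~\eqref{eq:lines}. We may therefore write
\[
\xi_i=r_i(p_i,1),\qquad x_i=(w_i,h_i),\qquad p_i\in[-1,1]^{K-1},\quad w_i\in[0,1]^{K-1},\quad |h_i|\leq1.
\]
The second part of the label is a point $y\in\sqrt\eta\,\mathbb Z^{K-1}$ nearest to $w_i+p_i$. There are at most $C\eta^{-(K-1)/2}$ labels. For $K=1$, the vectors $p_i$, $w_i$, $y$ are absent.

Fix a line, and set $u_i\triangleq y-w_i$ and $\zeta_i\triangleq h_i-\|u_i\|_2^2/2$. For $i,j$ on this line, expanding the squares gives
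\[
\langle(p_i,1),x_i-x_j\rangle=\zeta_i-\zeta_j+\tfrac12\|u_i-p_i\|_2^2-\tfrac12\|u_j-p_i\|_2^2\leq\zeta_i-\zeta_j+K\eta.
\]
Multiply by $r_i$, and add the same inequality with $i$ and $j$ interchanged:
\begin{equation}\label{eq:scalar}
\langle\xi_i-\xi_j,x_i-x_j\rangle\leq(r_i-r_j)(\zeta_i-\zeta_j)+K\eta(r_i+r_j).
\end{equation}
Let $\phi_i\triangleq\zeta_i+\nu^{-1}\log(\tilde r_i/\bar r)$. Since $1\leq\tilde r_i/\bar r\leq1+e^\nu$, we have $|\phi_i|\leq C_0$ for some $C_0\geq1$ that depends only on $K$. Define
\[
\tau_i\triangleq1+\lfloor(C_0-\phi_i)/\delta\rfloor,\qquad\ell\triangleq1+\lfloor2C_0/\delta\rfloor.
\]
Then $\tau_i\in[\ell]$, $\ell\asymp1/\delta$, and $\phi_i-\phi_j\leq\delta d_{ij}$. By symmetry, suppose $r_i\geq r_j$, and let $s\triangleq\log(\tilde r_i/\tilde r_j)\geq0$. Then
\begin{align*}
(r_i-r_j)(\zeta_i-\zeta_j)&=\tilde r_i(1-e^{-s})(\phi_i-\phi_j-s/\nu)
\leq\tilde r_i\min\{1,s\}\,(\delta d_{ij}-s/\nu)_+\\
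&\leq\tilde r_i\min\{\delta d_{ij},\,\nu\delta^2d_{ij}^2\}\leq\eta\,\tilde r_i\,d_{ij}^2.
\end{align*}
Together with Eq.~\eqref{eq:scalar}, this proves Eq.~\eqref{eq:lines}. \qed

\subsection{Proof of Proposition~\ref{prop:selection}}

Let $\mathrm{Aff}$ be the group of invertible affine maps of $\R^K$, viewed as an open subset of $\R^{K(K+1)}$, and let $\det\alpha$ be the determinant of the linear part of $\alpha$. Left composition with $\alpha$ multiplies Lebesgue measure on $\mathrm{Aff}$ by $|\det\alpha|^{K+1}$. If $\alpha(B)\subset\rho B$, then both $\alpha(0)$ and the linear part of $\alpha$ have norm at most $\rho$.

Fix a bounded open neighborhood $V\subset\mathrm{Aff}$ of the identity such that $\beta(B)\subset2B$ for all $\beta\in VV^{-1}$. Let $\mathcal N\subset\mathrm{Aff}$ be maximal subject to the sets $\alpha V$, $\alpha\in\mathcal N$, being pairwise disjoint.

The theorem of \citet{john1948} states that a convex body $D\subset\R^K$ lies between an ellipsoid and its concentric $K$-fold dilate. So there is $\alpha_0\in\mathrm{Aff}$ with $\alpha_0(2B)\subset D\subset\alpha_0(2KB)$. By maximality, there is $\alpha_D\in\mathcal N$ of the form $\alpha_0\beta$ with $\beta\in VV^{-1}$. Since also $\beta^{-1}\in VV^{-1}$, we have $\beta^{-1}(2KB)\subset(4K+2)B$. Thus
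\begin{equation}\label{eq:john}
\alpha_D(B)\subset D\subset\alpha_D(6KB).
\end{equation}
Fix one such $\alpha_D$ for each $D$, and define $\mathsf b(D)\triangleq\alpha_D(0)$.

Next fix $\alpha\in\mathrm{Aff}$ and $\rho\geq1$, and consider all $\alpha'\in\mathcal N$ with $\alpha^{-1}\alpha'(B)\subset\rho B$. The sets $\alpha^{-1}\alpha'V$ are disjoint, and they lie in a ball of radius $C\rho$ in $\R^{K(K+1)}$. Comparing volumes gives
\begin{equation}\label{eq:kraft}
\sum_{\alpha'}\left|\frac{\det\alpha'}{\det\alpha}\right|^{K+1}\leq(C\rho)^{K(K+1)}.
\end{equation}

For a sequence $D_1,\ldots,D_T$ as in the statement, write $\alpha_t=\alpha_{D_t}$. By Eq.~\eqref{eq:john},
\[
\alpha_1(B)\subset2\sqrt K\,B,\qquad
\alpha_t^{-1}\alpha_{t+1}(B)\subset\alpha_t^{-1}(D_{t+1})\subset12K\Lambda_tB,\qquad
|\det\alpha_T|\geq\Big(\frac{\eps}{6K}\Big)^K.
\]
Sum over all distinct sequences $(\alpha_1,\ldots,\alpha_T)$ that occur, applying Eq.~\eqref{eq:kraft} to $\alpha_T,\alpha_{T-1},\ldots,\alpha_1$ in turn, with $\alpha$ equal to the identity in the last step. The determinant ratios telescope, and we obtain
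\[
\sum_{(\alpha_1,\ldots,\alpha_T)}|\det\alpha_T|^{K+1}\leq\Big(C^T\prod_t\Lambda_t\Big)^{K(K+1)}.
\]
Every term is at least $(\eps/(6K))^{K(K+1)}$, which gives the claimed bound on the number of terms. \qed

\subsection{Proof of Proposition~\ref{prop:exchange}}

Let $s_t\triangleq|I_t|$, and define
\[
\kappa_{tu}\triangleq(\kappa/64)^{u-t}e^{-(\pi_u-\pi_t)}\quad(t\leq u),\qquad\Lambda_t\triangleq2/\kappa_{t,t+1}.
\]
Let $\mathcal B$ be the set of sequences counted in Proposition~\ref{prop:selection} for these $\Lambda_t$. Since $\prod_t\Lambda_t\leq(128/\kappa)^Te^\ell$, Eq.~\eqref{eq:B} holds.

\emph{Construction.} We maintain points $a_1,\ldots,a_T\in[0,1]^K$, which are initially the block means of $x$. At stage $t=1,\ldots,T$, use their current values to form
\[
Z_t\triangleq\operatorname{conv}\{\kappa_{tu}(a_u-a_t):t\leq u\leq T\},\qquad
D_t\triangleq a_t+Z_t+\eps B,\qquad b_t\triangleq\mathsf b(D_t).
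\]
Note that $0\in Z_t$. There are $\beta_{tu}\in[0,\kappa_{tu}]$, $u>t$, such that $a_t+\sum_{u>t}\beta_{tu}(a_u-a_t)$ is within $\eps$ of $b_t$. Replace $a_t$ by this point. At the same time, replace each $a_u$ with $u>t$ by
\[
a'_u\triangleq a_u+\beta_{tu}(s_t/s_u)(a_t-a_u).
\]
Stage $t$ thus applies a $T\times T$ matrix $W_t$ with unit row sums. Its off-diagonal part $E_t$ has entry $\beta_{tu}$ at $(t,u)$ and $\beta_{tu}s_t/s_u$ at $(u,t)$, for $u>t$. As $s_t/s_u\leq2^{u-t}$, the matrix $E\triangleq\sum_tE_t$ satisfies
\begin{equation}\label{eq:E}
0\leq E_{tu}\leq(\kappa/32)^{|u-t|}e^{-|\pi_u-\pi_t|}\qquad(t\neq u).
\end{equation}
In particular $W_t$ is stochastic, so the points stay in the cube. Also, $W_t$ is self-adjoint for the inner product with weights $s_1,\ldots,s_T$, so it preserves the weighted sum.

Let $W\triangleq W_T\cdots W_1$, with adjoint $W^*=W_1\cdots W_T$, and set $Q_{ij}\triangleq W_{t(i)t(j)}/s_{t(j)}$. Then $Q$ is doubly stochastic, and $(Qx)_i$ is the final value of $a_{t(i)}$. Stages after $t$ do not change $a_t$, which proves (i).

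\emph{Membership in $\mathcal B$.} Clearly $D_1\subset[-1,2]^K$, and $D_T$ is a ball of radius $\eps$. Let $a$ and $a'$ denote the values before and after stage $t<T$. For $u>t$, the vector $a'_u-a_t$ is a multiple of $a_u-a_t$ by a factor in $[0,1]$. Since $\kappa_{tu}=\kappa_{t,t+1}\kappa_{t+1,u}$, it follows that $\kappa_{t+1,u}(a'_u-a_t)\in\kappa_{t,t+1}^{-1}Z_t$. Therefore
\[
a'_{t+1}+\kappa_{t+1,u}(a'_u-a'_{t+1})-a_t
=(1-\kappa_{t+1,u})(a'_{t+1}-a_t)+\kappa_{t+1,u}(a'_u-a_t)\in\Lambda_tZ_t.
\]
Taking the convex hull over $u>t$ and adding $\eps B$ gives $D_{t+1}-a_t\subset\Lambda_t(D_t-a_t)$. Hence $b\in\mathcal B$.

\emph{Proof of (ii).} The matrix norm $\|A\|\triangleq\max_t\sum_u|A_{tu}|e^{|\pi_u-\pi_t|}$ is submultiplicative, and $\|E\|\leq2\kappa/31$ by Eq.~\eqref{eq:E}. Entrywise, $0\leq W_t\leq\mathrm{Id}+E_t$. Expanding the products shows that both $W$ and $W^*$ are entrywise at most $\sum_{k\geq0}E^k$. So the off-diagonal part of $W^*W$ has norm at most $(1-\|E\|)^{-2}-1\leq\kappa$. Finally, $(Q^\top Q)_{ij}=(W^*W)_{t(i)t(j)}/s_{t(j)}$, which gives (ii). \qed

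\subsection{Proof of Theorem~\ref{thm:compression}}

Signatures do not depend on the order of the groups, so we may assume that the numbers $r_i=\|\xi_i\|_\infty$ satisfy $r_1\geq\cdots\geq r_M>0$. Let $A\triangleq\eps^{-K/2}$ and $M_0\triangleq\min\{M,\lfloor A\rfloor\}$.

\emph{Step 1: Classes.} We partition $[M]$ into classes, each with its own parameters.
\begin{itemize}
\item For each $\mu\in\{1,2,4,\ldots\}$ with $\mu\leq M_0$, there is a \emph{small class} $\{i\leq M_0:\mu\leq i<2\mu\}$. It has $\bar r=r_\mu$, $\nu=1$, $\eta=\mu^{-2/K}\in[\eps,1]$, and $\kappa=\eps/\eta$.
\item If $M>M_0$, that is, if $n>1$, there is a \emph{large class} $\{i:i>M_0\}$. It has $\bar r=M^{-1}\sum_{i\in[M]}r_i$, $\nu=n$, $\eta=\eps$, and $\kappa=1$.
\end{itemize}
In every class $r_i\leq e^\nu\bar r$. For the large class, this follows from $r_i\leq M\bar r/i\leq M\bar r/A$. So Proposition~\ref{prop:lines} applies to each class, and gives lines, positions $\tau_i$, and weights $\tilde r_i$. Since $\mu r_\mu\leq2\sum_{\mu/2<i\leq\mu}r_i$, we have
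\begin{equation}\label{eq:weights}
\sum_{i\in[M]}\tilde r_i\leq4\sum_{i\in[M]}r_i\leq4\|\xi\|_1.
\end{equation}

\emph{Step 2: Blocks.} On each line of a small class, every group $i$ is a block by itself, with position $\tau_i$. We order these blocks by position.

On each line of the large class, we visit the positions $\tau=1,\ldots,\ell$ in order, starting with an empty pool. At position $\tau$, the groups with $\tau_i=\tau$ join the pool. Suppose it now has $p\geq1$ members. If $\tau<\ell$, let $s$ be the least element of $\{1,2,4,\ldots\}$ that exceeds $p/4$, and remove a uniformly random subset of size $s$. If $\tau=\ell$, remove the whole pool. The removed groups form a block with position $\tau$.

If $\tau<\ell$ and $s\geq2$, then $s\leq p/2$, so at least $s$ groups remain. A block is then formed at $\tau+1$. It is either the whole pool or has a size that is a power of two exceeding $s/4$, so its size is at least $s/2$. It follows that consecutive blocks always satisfy $|I_{t+1}|\geq|I_t|/2$.

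Let $\pi_t$ be the position of block $t$, and let $\Delta_i\triangleq\pi_{t(i)}-\tau_i\geq0$ be the delay of group $i$. A pool member is removed with conditional probability at least $1/4$ at each position, so $\mathbb P(\Delta_i\geq d)\leq(3/4)^d$. We can therefore fix a realization with
\begin{equation}\label{eq:delay}
\sum_{i\in[M]}\tilde r_i(1+\Delta_i)^2\leq C\sum_{i\in[M]}\tilde r_i,
\end{equation}
where $\Delta_i=0$ in the small classes.

\emph{Step 3: Loss.} Apply Proposition~\ref{prop:exchange} to every nonempty line of every class, and let $Q$ be the direct sum of the resulting matrices. Let $P=Q^\top Q$. For $i,j$ on the same line, $\tau_j-\tau_i\leq\Delta_i+|\pi_{t(j)}-\pi_{t(i)}|$. Since $(1+s)^2\leq2e^s$ for $s\geq0$,
\[
d_{ij}^2\leq2(1+\Delta_i)^2\exp|\pi_{t(j)}-\pi_{t(i)}|.
\]
Proposition~\ref{prop:exchange}(ii) now gives $\sum_{j\neq i}P_{ij}d_{ij}^2\leq4\kappa(1+\Delta_i)^2$. Here, terms with $j\neq i$ in the block of $i$ occur only in the large class, where their total weight is at most $1=\kappa$. In every class $\eta\kappa=\eps$. By Eqs.~\eqref{eq:pairs}, \eqref{eq:lines}, \eqref{eq:weights}, and~\eqref{eq:delay},
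\[
\langle\xi,x-Px\rangle\leq C\eps\sum_{i\in[M]}\tilde r_i(1+\Delta_i)^2\leq C\eps\|\xi\|_1.
\]

\emph{Step 4: Counting.} List the pairs $(b_t,\lfloor\eps^{-1}\log|I_t|\rfloor)$ over all blocks, with the classes and lines in a fixed order. This is a signature of $Qx$, of length at most $M_0+C\eps^{-(K-1)/2}\eps^{-1}\leq C\eps^{-(K+1)/2}$. Let $\mathcal S$ be the set of all lists that arise as $x$ and $\xi$ vary. We bound the number of possibilities for each class.

A small class has at most $\mu$ groups, at most $C\mu^{1-1/K}$ lines, and $\ell\leq C\mu^{1/K}$. There are thus at most $2^{C\mu}$ ways to specify how many groups occupy each position of each line. This specification determines the sets $\mathcal B$. By Eq.~\eqref{eq:B}, the logarithm of the number of possibilities for the class is at most
\[
C\big(\mu\log(e\eta/\eps)+\mu+\mu^{1-1/K}\log(1/\eps)\big)\leq C\mu\log(eA/\mu).
\]
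We have used $\log(1/\eps)\leq\log(\eta/\eps)+2\mu^{1/K}$ and $\eta/\eps=(A/\mu)^{2/K}$. The sum over $\mu$ is at most $CM_0\log(eA/M_0)$. This equals $C\,\HH(M,\eps)$ if $n\leq1$, and is at most $CA\leq C\,\HH(M,\eps)$ if $n>1$.

For the large class, $\ell\asymp\min\{1/\eps,\sqrt{n/\eps}\}\geq\eps^{-1/2}$. Hence $\log(1/\eps)\leq C\ell$ and $\log M\leq n+C\ell$. Fix a line. For $\tau<\ell$, let $q_\tau$ be the base-two logarithm of the size of the block at $\tau$, with $q_\tau=-1$ if there is none. By Step~2, $q_{\tau+1}\geq q_\tau-1$. So $q_\tau+\tau$ is a non-decreasing sequence of integers in $[0,\ell+\log_2M]$, and the number of such sequences is at most
\[
\binom{2\ell+\lfloor\log_2M\rfloor}{\ell}\leq\exp\big(C\ell\log(e+n/\ell)\big).
\]
For the block at position $\ell$, we record only its absence or its rounded logarithmic size. This has at most $2+\eps^{-1}\log M$ possibilities, which obeys the same bound. These data determine the positions of all blocks, and hence $\mathcal B$, and $\log|\mathcal B|\leq C\ell$ by Eq.~\eqref{eq:B}. Over all lines, the logarithm of the number of possibilities is at most
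\[
C\eps^{-(K-1)/2}\,\ell\log(e+n/\ell).
\]
If $1<n\leq1/\eps$, then $\ell\asymp\sqrt{n/\eps}\geq n$, and this is at most $C\eps^{-K/2}\sqrt n$. If $n>1/\eps$, then $\ell\asymp1/\eps$, and it is at most $C\eps^{-(K+1)/2}\log(e\,\eps n)$. Thus $\log|\mathcal S|\leq C\,\HH(M,\eps)$. \qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:separated}}

Let $\tilde x^b\triangleq x^b-g_b(x^b)\one$. Then $g_a(\tilde x^a)=0$, and $g_a(\tilde x^b)\geq3\eps$ for $b\neq a$. Define
\[
\mathcal A\triangleq\operatorname{conv}\{\sigma(\tilde x^b):b\in\mathcal C,\ \sigma\in\Sigma\}+\R^N_{\geq0},\qquad
f(y)\triangleq\max\{t:y-t\one\in\mathcal A\}.
\]
The set $\mathcal A$ is closed, convex, monotone, permutation invariant, and bounded below. Hence $f\in\mathcal R$. Also $f(x^a)\geq g_a(x^a)$, because $\tilde x^a\in\mathcal A$.

Let $\D$ be an $\eps$-certificate for $f$. For each $\theta\in\Theta$, fix a convex combination of the points $\sigma(\tilde x^b)$ that is component-wise at most $\theta-f(\theta)\one$. Let $p_b(\theta)$ be its total weight on the index $b$. Since $g_a\in\mathcal R$,
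\begin{equation}\label{eq:weight}
g_a(\theta)-f(\theta)=g_a\big(\theta-f(\theta)\one\big)\geq3\eps\,(1-p_a(\theta)).
\end{equation}
Let $t_a\triangleq\min_{\theta\in\Theta}(g_a(\theta)-f(\theta))$. Then $g_a-t_a\in\mathcal U(\D)$, so
\[
f(x^a)-\eps\leq\psi_{\D}(x^a)\leq g_a(x^a)-t_a\leq f(x^a)-t_a.
\]
Thus $t_a\leq\eps$. By Eq.~\eqref{eq:weight}, for each $a$ some $\theta\in\Theta$ has $p_a(\theta)\geq2/3$. No $\theta$ can have this property for two different $a$. \qed

\subsection{Codes and Sites}\label{app:sites}

Both constructions use the following ingredients.

\emph{Codes.} For $q\geq2$ and $m\geq1$ there is $\mathcal C\subset\{0,\ldots,q-1\}^m$ with
\begin{equation}\label{eq:code}
|\mathcal C|\geq q^{m/4},\qquad|\{t:a_t\neq b_t\}|\geq m/8\quad\text{for all }a\neq b\text{ in }\mathcal C.
\end{equation}
This is the Gilbert--Varshamov bound. A Hamming ball of radius $m/8$ has at most $q^{m/8}\sum_{j\leq m/8}\binom mj\leq q^{m/8}2^{0.55m}\leq q^{3m/4}$ points, and the words can be chosen greedily.

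\emph{Sites.} Let $\Pi$ be the orthogonal projection of $\R^K$ onto $\one^\perp$, and define the concave function
\[
\varphi(\omega)\triangleq\frac{\langle\one,\omega\rangle}{K}-\frac{\|\Pi\omega\|_2^2}{2K}.
\]
Then $\varphi(0)=0$ and $\varphi(\one)=1$. For $\omega\in[0,1]^K$, the gradient $\nabla\varphi(\omega)=(\one-\Pi\omega)/K$ is a probability vector. For all $\omega,\omega'$,
\begin{equation}\label{eq:bregman}
\langle\nabla\varphi(\omega),\omega'-\omega\rangle=\varphi(\omega')-\varphi(\omega)+\frac{\|\Pi(\omega'-\omega)\|_2^2}{2K}.
\end{equation}
Set $\gamma\triangleq300\eps$. For a parameter $\lambda\in[1,1/\gamma]$, let
\[
\delta\triangleq\sqrt{\gamma/\lambda},\qquad\ell\triangleq\lfloor1/(4\delta)\rfloor,\qquad T\triangleq\lfloor1/(6K\sqrt\gamma)\rfloor.
\]
Identify $\one^\perp$ isometrically with $\R^{K-1}$, and let $w_u\triangleq\sqrt{2K\gamma}\,u\in\one^\perp$ for $u\in\{0,\ldots,T-1\}^{K-1}$. For $K=1$ there is one index $u$, with $w_u=0$. The \emph{sites} in \emph{layer} $j\in[\ell]$ are
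\[
\omega_{j,u}\triangleq w_u+\Big(\frac14+j\delta+\frac{\|w_u\|_2^2}{2K}\Big)\one.
\]
Since $\|w_u\|_2\leq1/4$, all sites lie in $[0,1]^K$. They satisfy
\begin{equation}\label{eq:sites}
\varphi(\omega_{j,u})=\frac14+j\delta\leq\frac12,\qquad
\frac{\|\Pi(\omega_{j',u'}-\omega_{j,u})\|_2^2}{2K}=\gamma\|u'-u\|_2^2.
\end{equation}
For $\eps$ small in terms of $K$, the number of sites $S=\ell T^{K-1}$ satisfies
\begin{equation}\label{eq:S}
\max\{2,\ c\sqrt\lambda\,\eps^{-K/2}\}\leq S\leq\tfrac14\sqrt\lambda\,\eps^{-K/2}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:locations}}

We first construct an $\eps$-separated family of size at least $q^{m/4}$ whenever $m\geq1$, $q\geq2$, and
\begin{equation}\label{eq:fit}
qm\leq S,\qquad1+m\lfloor e^{\lambda/2}\rfloor\leq M.
\end{equation}
Take $m$ disjoint sets of $q$ sites. A word $a$ in the code~\eqref{eq:code} selects one site from each set. Let $x^a$ have $k_\omega\triangleq\lfloor e^{\lambda\varphi(\omega)}\rfloor$ groups at each selected site $\omega$, one group at $0$, and all remaining groups at $\one$. This is possible by Eq.~\eqref{eq:fit}. Note that $k_\omega e^{-\lambda\varphi(\omega)}\in[1/2,1]$.

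The function $U\triangleq-\lambda^{-1}e^{-\lambda\varphi}$ is concave and non-decreasing on $[0,1]^K$. Define $\xi_i^a\geq0$ as follows. If $x_i^a$ is a site, let $\xi_i^a=\nabla U(x_i^a)$. If $x_i^a=\one$, let $\xi_i^a=0$. If $x_i^a=0$, let $\xi_i^a=\beta\nabla U(0)$, where $\beta$ is chosen so that $\sum_i\|\xi_i^a\|_1=m+1$. The sites contribute at most $m$ to this sum, so $\beta\geq1$. In all three cases,
\[
e_i^a(\omega')\triangleq U(x_i^a)+\langle\xi_i^a,\omega'-x_i^a\rangle-U(\omega')\geq0,\qquad\forall\omega'\in[0,1]^K.
\]
Define
\[
g_a(y)\triangleq\frac1{m+1}\min_{\sigma\in\Sigma}\sum_{i\in[M]}\big(U(x_i^a)+\langle\xi_i^a,y_{\sigma(i)}-x_i^a\rangle\big).
\]
Then $g_a\in\mathcal R$. Since $e_i^b\geq0$ and $e_i^b(x_i^b)=0$, we have $g_b(x^b)=\sum_iU(x_i^b)/(m+1)$. Therefore
\begin{equation}\label{eq:excess}
g_a(x^b)-g_b(x^b)=\frac1{m+1}\min_{\sigma\in\Sigma}\sum_{i\in[M]}e_i^a\big(x^b_{\sigma(i)}\big).
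\end{equation}

Suppose $x_i^a=\omega$ is a site, and let $h(s)\triangleq e^{-s}-1+s\geq0$. By Eq.~\eqref{eq:bregman},
\[
e_i^a(\omega')=e^{-\lambda\varphi(\omega)}\left(\frac{\|\Pi(\omega'-\omega)\|_2^2}{2K}+\frac{h\big(\lambda(\varphi(\omega')-\varphi(\omega))\big)}{\lambda}\right).
\]
If $\omega'$ is another site in the same layer, the first term in the parentheses is at least $\gamma$. If $\omega'$ is a site in another layer, or is $0$ or $\one$, then $|\varphi(\omega')-\varphi(\omega)|\geq\delta$. Now $h(s)\geq s^2/3$ on $[-1,1]$, $h$ increases away from zero, and $\lambda\delta\leq1$. So in this case the second term is at least $\lambda\delta^2/3=\gamma/3$.

For $b\neq a$, at least $m/8$ sites are selected by $a$ and not by $b$. For any $\sigma$, each of them contributes at least $k_\omega e^{-\lambda\varphi(\omega)}\gamma/3\geq\gamma/6$ to the sum in Eq.~\eqref{eq:excess}. Hence
\[
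g_a(x^b)-g_b(x^b)\geq\frac{m}{8(m+1)}\cdot\frac\gamma6\geq\frac\gamma{96}\geq3\eps.
\]

It remains to choose the parameters. If $n\leq1$, then $M\leq\eps^{-K/2}$. Take $\lambda=1$, $m=\min\{M-1,\lfloor S/2\rfloor\}$, and $q=\lfloor S/m\rfloor$. Eq.~\eqref{eq:fit} holds because $\lfloor e^{1/2}\rfloor=1$. By Eq.~\eqref{eq:S}, $m\geq cM$ and $q\geq\max\{2,c\,\eps^{-K/2}/M\}$, which gives the first bound.

If $n>1$, take $\lambda=\min\{n,1/\gamma\}$, $q=2$, and $m=\lfloor S/2\rfloor$. Since $\lambda\leq e^{\lambda-1}$, Eqs.~\eqref{eq:S} and~\eqref{eq:n} give
\[
me^{\lambda/2}\leq\tfrac18\,\eps^{-K/2}e^{n-1/2}\leq M/2\leq M-1.
\]
So Eq.~\eqref{eq:fit} holds, and $m\geq c\sqrt\lambda\,\eps^{-K/2}$ gives the second bound. \qed

\subsection{Proof of Proposition~\ref{prop:multiplicities}}

Take $\lambda=1/\gamma$ in Section~\ref{app:sites}, so that $\delta=\gamma$. Let
\[
m\triangleq\lfloor S/2\rfloor\asymp\eps^{-(K+1)/2},\qquad q\triangleq\Big\lfloor\frac{\eps n}{2\log R}\Big\rfloor\geq2.
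\]
Arrange $2m$ of the sites in $m$ ordered pairs, and discard any other site. A word $a$ in the code~\eqref{eq:code} assigns the digit $a(\omega)=a_t$ to the first site of pair $t$, and the digit $a(\omega)=q-1-a_t$ to the second. For $a\neq b$, we then have $b(\omega)<a(\omega)$ for at least a fraction $1/16$ of the $2m$ sites.

Let $x^a$ have $k_\omega^a\triangleq R^{qj+a(\omega)}$ groups at each site $\omega$ of layer $j$, and all remaining groups at $\one$. This is possible because $\ell+1\leq1/\eps$ and $\eps n\geq4\log R$ give
\[
\sum_\omega k_\omega^a\leq SR^{q(\ell+1)}\leq\eps^{-(K+1)/2}e^{n/2}\leq\eps^{-K/2}e^{n-1}=M.
\]
Let $g_{a,\omega}(y)$ be the average of the $k_\omega^a$ smallest of the $M$ scores $\langle\nabla\varphi(\omega),y_i-\omega\rangle$. Let $g_a$ be the average of $g_{a,\omega}$ over the $2m$ sites. Each $\nabla\varphi(\omega)$ is a probability vector, so $g_a\in\mathcal R$. The groups at $\omega$ have score zero, so $g_b(x^b)\leq0$ for all $b$.

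Fix $a\neq b$ and $\omega=\omega_{j,u}$, and consider the scores of the groups of $x^b$. By Eqs.~\eqref{eq:bregman} and~\eqref{eq:sites}, a group at $\omega_{j',u'}$ has score $\gamma(j'-j+\|u'-u\|_2^2)$, and a group at $\one$ has score at least $1/2\geq\gamma$. Thus a score below $\gamma$ can come only from $\omega$ itself or from a layer $j-d$ with $d\geq1$.

In layer $j-d$, at most $(2d+1)^{K-1}$ sites have a score below $\gamma$. Each falls short of $\gamma$ by at most $(d+1)\gamma$, and each has multiplicity at most $R^{q(j-d)+q-1}\leq R^{-d}k_\omega^a$. The total shortfall from all lower layers is therefore at most
\[
\gamma k_\omega^a\sum_{d\geq1}(2d+1)^KR^{-d}\leq\gamma k_\omega^a\sum_{d\geq1}(3^K/R)^d=\frac{\gamma k_\omega^a}{99}.
\]
It follows that
\[
g_{a,\omega}(x^b)\geq\gamma\Big(1-\min\{1,k_\omega^b/k_\omega^a\}-\frac1{99}\Big).
\]
When $b(\omega)<a(\omega)$, we have $k_\omega^b/k_\omega^a\leq1/2$. Averaging over the sites gives
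\[
g_a(x^b)\geq\gamma\Big(\frac1{32}-\frac1{99}\Big)\geq3\eps\geq g_b(x^b)+3\eps.
\]
So the family is $\eps$-separated, and $\log|\mathcal C|\geq(m/4)\log q\geq c\,\eps^{-(K+1)/2}\log(e\,\eps n)$. \qed

\end{document}
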